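\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Graph topology inference in RKHS: \\ the representer theorem without the derivative-reproducing property}
\author{Claude}
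\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear links in a network can be detected by fitting a function in a reproducing kernel Hilbert space while penalizing its partial derivatives. Moscu, Borsoi, Richard and Bermudez base such a method on a representer theorem: the solution is a finite combination of kernel functions and their derivatives. Their proof, like the other proofs known to us, relies on the derivative-reproducing property, a separate theorem of analysis. We show that this ingredient can be removed. The proof given here uses one scalar quadratic, one linear form on a finite-dimensional space, and the definition of a reproducing kernel. It requires only first derivatives of the kernel, and applies even when the derivative-reproducing property is false. We also give a short explicit bound on the mean error of the associated online algorithm.
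\end{abstract}

\begin{IEEEkeywords}
representer theorem, reproducing kernels, nonlinear topology inference, derivative penalties, mean stability
\end{IEEEkeywords}

\section{Introduction}

Signals recorded in brain regions, genes or the buses of a power grid depend on one another through a graph that is seldom observed. When the dependence is nonlinear, the influence of one node on another can be measured by a partial derivative. Moscu, Borsoi, Richard and Bermudez~\cite{moscu} estimate the graph by penalizing these derivatives in a reproducing kernel Hilbert space (RKHS). Their representer theorem \cite[Theorem~1]{moscu} reduces this problem to finitely many coefficients, and so provides the model on which their online algorithm runs.

The usual proof has two stages. One first shows that differentiation at a point is a bounded functional on the RKHS, represented by a derivative of the kernel. One then projects the solution onto the span of the representers. The analytic work is in the first stage, which \cite{moscu} imports from Zhou~\cite{zhou}.

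The present proof uses neither stage. Instead of representing each derivative functional, we consider the single functional $g\mapsto\langle f_n^*,g\rangle_{\cH}$, where $f_n^*$ is the solution. Optimality forces it to depend only on the sampled values and derivatives of $g$. Taking $g$ to be a kernel function gives the theorem.

\subsection{Prior works}

Representer theorems go back to Kimeldorf and Wahba~\cite{kw}. The projection argument is given for general increasing regularizers in~\cite{shs}, and for arbitrary bounded functionals in~\cite{ds}. The result closest to that of \cite{moscu} is due to Rosasco et al.~\cite{rosasco}, who introduced the derivative penalty and obtained the expansion for a squared-norm regularizer and a $C^2$ kernel.

The derivative-reproducing property is proved by passing to the limit in difference quotients of kernel functions. This is done by weak compactness in \cite{zhou}, and by a Cauchy criterion in~\cite{egr}; see also \cite[Corollary~4.36]{sc}. Recent representer theorems with derivative data, such as those of Shali and van Waarde~\cite{shali} and of Filipovic and Tissot-Daguette~\cite{filipovic}, still start from this property. Unser~\cite[Appendix~A]{unser} argues with Lagrange multipliers, but takes bounded functionals and their Riesz representers as given.

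The individual steps used below are classical. The reduction from regularization to minimum-norm interpolation is recalled in \cite[Section~2]{amp}. The linear algebra is that of \cite[Lemma~3.9]{rudin}. Testing against kernel functions is the standard way to identify the representer of a bounded functional \cite[Section~1]{ds}. Our contribution is to observe that, applied in this order, these steps never require the sampling functionals to be bounded.

\subsection{Notations and definitions}

Vectors and matrices are written in boldface, $\tr$ is the trace, and $\expec\{\cdot\}$ is the expectation. A norm without subscript is Euclidean for vectors and spectral for matrices. Throughout, $\cH$ is a real RKHS on an open set $\cX\subseteq\R^d$, with symmetric kernel $\kappa$. Thus $\kappa(\bx,\cdot)\in\cH$ and
\begin{equation}
 f(\bx)=\langle f,\kappa(\bx,\cdot)\rangle_{\cH},
 \qquad f\in\cH,\ \bx\in\cX.
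 \label{eq:repro}
\end{equation}

\subsection{Paper outline}

Section~\ref{sect:problem} states the representer theorem, whose whole proof is Appendix~\ref{app:main}. Section~\ref{sect:online} describes the online algorithm and Section~\ref{sect:analysis} bounds its mean error. Section~\ref{sect:conclusion} concludes.

\section{Local problem formulation}
\label{sect:problem}

Fix a node $n$ and number the other nodes $1,\dots,N$. At time $p$, let $y_n(p)$ be the signal at node $n$. Let $\by(p)\in\cX$ collect the last $L_m$ samples of each other node $m$, so that $d=\sum_m L_m$. We write $\partial_{m,q}$ for differentiation in the $q$-th coordinate belonging to node $m$. Given $i$ observations, the problem of \cite{moscu} is to minimize
\begin{align}
 J(f)={}&\frac1{2i}\sum_{p=1}^i\big[y_n(p)-f(\by(p))\big]^2
   +\eta\,\psi\big(\|f\|_{\cH}\big)\nonumber\\
 &+\eta\sum_{m=1}^N\sqrt{\frac1i\sum_{p=1}^i\sum_{q=1}^{L_m}
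   \big[\partial_{m,q}f(\by(p))\big]^2},
 \label{eq:cost}
\end{align}
where $\eta\ge0$ and $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing.

The cost is defined on the linear subspace $\cF\subseteq\cH$ of functions for which the derivatives in \eqref{eq:cost} exist. A \emph{solution} is a minimizer of $J$ on $\cF$. In the setting of \cite{moscu} one has $\cF=\cH$, but our proof does not use this. Finally, set
\begin{equation}
 \kappa_{\partial_{m,q}}(\bx,\by)
 =\frac{\partial\kappa(\bx,\by)}{\partial y_{m,q}}.
 \label{eq:kd}
\end{equation}

\begin{theorem}
\label{thm:main}
Suppose that the derivatives $\kappa_{\partial_{m,q}}(\bx,\by(p))$ exist for all $\bx\in\cX$ and all $m,p,q$, as they do when $\kappa$ is twice differentiable. Let $f_n^*$ be a solution, and assume one of the following:
\begin{enumerate}
 \item[(a)] $\eta>0$ and $\psi$ is strictly increasing;
 \item[(b)] $f_n^*$ is the unique solution or, more generally, no solution has a smaller norm.
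\end{enumerate}
Then there are real numbers $\alpha_p$ and $\beta_{m,p,q}$ such that
\begin{align}
 f_n^*={}&\sum_{p=1}^i\alpha_p\,\kappa(\cdot,\by(p))\nonumber\\
 &+\sum_{m=1}^N\sum_{p=1}^i\sum_{q=1}^{L_m}
 \beta_{m,p,q}\,\kappa_{\partial_{m,q}}(\cdot,\by(p)).
 \label{eq:rep}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This contains \cite[Theorem~1]{moscu}, which concerns ``the solution'' for a twice differentiable kernel and a monotonically increasing $\psi$. If monotonicity is strict and $\eta>0$, as in the last step of the proof there, case (a) covers every solution. Otherwise, case (b) covers the solution whenever it is unique. As in \cite{moscu}, the statement describes a solution and does not assert that one exists.

\subsection{Independence from the derivative-reproducing property}

The derivative-reproducing property states that $\kappa_{\partial_{m,q}}(\cdot,\by)$ lies in $\cH$ and that, for all $f\in\cH$,
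\begin{equation}
 \partial_{m,q}f(\by)=\langle f,\kappa_{\partial_{m,q}}(\cdot,\by)\rangle_{\cH}.
 \label{eq:drp}
\end{equation}
It does not follow from the hypotheses of Theorem~\ref{thm:main}, so it cannot be implicit in the proof. Indeed, take $\cX=\R$ and $\kappa(x,y)=\exp(-|x-y|^{3/2})$. This kernel is continuously differentiable, and it is positive definite because $\exp(-|t|^{3/2})$ is the characteristic function of a stable law. However, as $h\to0$,
\[
 \Big\|\frac{\kappa(\cdot,h)-\kappa(\cdot,0)}{h}\Big\|_{\cH}^2
 =\frac{2\big(1-e^{-|h|^{3/2}}\big)}{h^2}\to\infty.
\]
By the uniform boundedness principle, some $f\in\cH$ is not differentiable at $0$, and \eqref{eq:drp} fails.

Solutions can nevertheless exist for this kernel. Take one observation with input $0$ and output $1$, $\eta>0$ and $\psi(r)=r^2$. If $a=f(0)$, then $|a|\le\|f\|_{\cH}$, so $J(f)\ge\frac12(1-a)^2+\eta a^2$. Equality holds for $f=a\kappa(\cdot,0)$, and hence $\kappa(\cdot,0)/(1+2\eta)$ is a solution.

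\subsection{Degenerate regularizers}

If neither (a) nor (b) holds, a solution need not have the form \eqref{eq:rep}. For $\psi\equiv0$, for instance, one may add to it any function whose sampled values and derivatives vanish. The following complement shows that nothing is lost by restricting the search to \eqref{eq:rep} even then. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:deg}
If $\kappa$ is twice differentiable on $\cX\times\cX$, then $\cF=\cH$. If moreover a solution exists, then some solution has the form \eqref{eq:rep}.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:deg}.
\end{proof}

\section{The online algorithm}
\label{sect:online}

As in the analysis of \cite{moscu}, take $L_m=1$ and restrict the centers in \eqref{eq:rep} to a fixed dictionary. With $\bgamma$ the vector of coefficients, the value of the model at $\by(i)$ has the form $\bgamma^\top\bs(i)$, and its $m$-th partial derivative has the form $\bgamma^\top\bt_m(i)$. For stationary data, put $\bR_{ss}=\expec\{\bs\bs^\top\}$, $\br_{sy}=\expec\{\bs y_n\}$ and $\bR_{tt,m}=\expec\{\bt_m\bt_m^\top\}$. The target $\bgamma^*$ minimizes
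\begin{equation}
 \tfrac12\bgamma^\top\bR_{ss}\bgamma-\br_{sy}^\top\bgamma
 +\eta\sum_{m=1}^N\big\|\bR_{tt,m}^{1/2}\bgamma\big\|.
 \label{eq:pop}
\end{equation}
Given estimates $\hat{\bR}_{tt,m}(i)$ of $\bR_{tt,m}$, the algorithm of \cite{moscu} is
\begin{align}
 \hat{\bgamma}(i+1)={}&\hat{\bgamma}(i)
 +\mu\bs(i)\big[y_n(i)-\bs^\top\!(i)\hat{\bgamma}(i)\big]\nonumber\\
 &-\mu\eta\,\bq(i),\label{eq:update}\\
 \bq(i)={}&\sum_{m=1}^N
 \frac{\hat{\bR}_{tt,m}(i)\hat{\bgamma}(i)}
 {\sqrt{\hat{\bgamma}^\top\!(i)\hat{\bR}_{tt,m}(i)\hat{\bgamma}(i)}},
 \label{eq:q}
\end{align}
where a term with zero denominator is omitted and $\hat{\bgamma}(0)$ is any fixed vector.

\section{Theoretical analysis}
\label{sect:analysis}

The mean stability estimate of \cite{moscu} can also be shortened. Let $\bv(i)=\hat{\bgamma}(i)-\bgamma^*$.

\subsection{Simplifying assumptions}

\begin{enumerate}
 \item[\textsf{A1)}] The moments $\bR_{ss}$, $\br_{sy}$ and $\bR_{tt,m}$ are finite and independent of time, and $\bR_{ss}$ is positive definite.
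 \item[\textsf{A2)}] Each $\hat{\bR}_{tt,m}(i)$ is positive semidefinite, with mean $\bR_{tt,m}$.
 \item[\textsf{A3)}] $\bs(i)\bs^\top\!(i)$ and $\bv(i)$ are independent.
\end{enumerate}
These assumptions are all used in \cite{moscu}, where the definiteness conditions are implicit. We do not need Gaussian distributions, invertibility of $\bR_{tt,m}$, or the approximation $\hat{\bR}_{tt,m}(i)\approx\bR_{tt,m}$.

\subsection{Mean stability analysis}

As in \cite{moscu} and, earlier, \cite{gao}, we treat the regularizer as a bounded input to a stable linear recursion.

\begin{proposition}
\label{prop:stab}
Assume \textsf{A1}--\textsf{A3} and $0<\mu<2/\lambda_{\max}(\bR_{ss})$. Let $\rho=\|\bI-\mu\bR_{ss}\|<1$ and $C=\sum_m\sqrt{\tr\bR_{tt,m}}$. Then, for all $i\ge0$,
\begin{equation}
 \|\expec\{\bv(i)\}\|\le\rho^i\|\bv(0)\|+\frac{2\mu\eta C}{1-\rho}.
 \label{eq:stab}
\end{equation}
\end{proposition}

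\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

The mean error thus tends to zero when $\eta=0$, and is bounded when $\eta>0$. In the latter case we do not claim that it has a limit. The conclusion in \cite{moscu} is worded as convergence in the mean, but the geometric majorization given there also yields only boundedness: a stable recursion with bounded input, such as $x_{i+1}=x_i/2+(-1)^i$, need not converge. The approximate mean-square model of \cite{moscu} is not revisited here.

\section{Conclusion}
\label{sect:conclusion}

The representer theorem for derivative-penalized topology inference follows from the ordinary reproducing property and linear algebra. The proof uses nothing about differentiation except its linearity. It therefore applies unchanged to any real-valued loss that depends on finitely many linear measurements, bounded or not, provided that they are defined on a subspace containing the kernel functions.

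\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For $g\in\cF$, let $Tg\in\R^{i(d+1)}$ list the numbers $g(\by(p))$ and $\partial_{m,q}g(\by(p))$. The map $T$ is linear. Adding to $f_n^*$ a function $g$ with $Tg=0$ changes only the term $\eta\psi$ in \eqref{eq:cost}. Therefore
\begin{equation}
 Tg=0\quad\Longrightarrow\quad\|f_n^*+g\|_{\cH}\ge\|f_n^*\|_{\cH},
 \label{eq:minnorm}
\end{equation}
since otherwise $f_n^*+g$ would have a smaller cost in case (a), and would be a solution of smaller norm in case (b).

If $Tg=0$, applying \eqref{eq:minnorm} to $tg$ gives $2t\langle f_n^*,g\rangle_{\cH}+t^2\|g\|_{\cH}^2\ge0$ for all real $t$, so $\langle f_n^*,g\rangle_{\cH}=0$. Thus $Tg\mapsto\langle f_n^*,g\rangle_{\cH}$ is a well-defined linear form on the subspace $T(\cF)$ of $\R^{i(d+1)}$. Hence there is a vector $\bc$ such that
\[
 \langle f_n^*,g\rangle_{\cH}=\bc^\top Tg\qquad\text{for all }g\in\cF.
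\]

For any $\bx\in\cX$, take $g=\kappa(\bx,\cdot)$, which lies in $\cF$ by hypothesis. The left side is $f_n^*(\bx)$ by \eqref{eq:repro}. The entries of $Tg$ are $\kappa(\bx,\by(p))$ and $\kappa_{\partial_{m,q}}(\bx,\by(p))$ by \eqref{eq:kd}. Since $\bc$ does not depend on $\bx$, this is \eqref{eq:rep}.
\end{proof}

\section{Proof of Proposition~\ref{prop:deg}}
\label{app:deg}

\begin{proof}
We use the difference quotients of \cite{zhou}. Fix a sample $\by$ and a coordinate vector $\be$, and put
\begin{align*}
 k(s,t)&=\kappa(\by+s\be,\by+t\be),\\
 d_h&=\big[\kappa(\cdot,\by+h\be)-\kappa(\cdot,\by)\big]/h.
\end{align*}
By \eqref{eq:repro} and Taylor's formula, whose constant and linear terms cancel,
\[
 h^2\|d_h\|_{\cH}^2=k(h,h)-k(h,0)-k(0,h)+k(0,0)=O(h^2).
\]
So $\|d_h\|_{\cH}\le B$ for some $B$ and all small $h\ne0$. The difference quotient $\langle g,d_h\rangle_{\cH}$ converges as $h\to0$ when $g$ is a finite combination of kernel functions. Such $g$ are dense in $\cH$, and $|\langle f-g,d_h\rangle_{\cH}|\le B\|f-g\|_{\cH}$. Hence $\langle f,d_h\rangle_{\cH}$ is Cauchy for every $f\in\cH$, with a limit of modulus at most $B\|f\|_{\cH}$. Thus $\cF=\cH$ and $T$ is continuous.

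Let $f_0$ be a solution. The closed affine set $\{f\in\cH:Tf=Tf_0\}$ has an element $f_n^*$ of least norm. Then $J(f_n^*)\le J(f_0)$, so $f_n^*$ is a solution. It satisfies \eqref{eq:minnorm}, from which Appendix~\ref{app:main} derives \eqref{eq:rep}.
\end{proof}

\section{Proof of Proposition~\ref{prop:stab}}
\label{app:stab}

\begin{proof}
The eigenvalues of a positive semidefinite matrix $\bR$ are at most $\tr\bR$, so $\|\bR\bgamma\|^2\le(\tr\bR)\,\bgamma^\top\bR\bgamma$. By \eqref{eq:q}, Jensen's inequality and \textsf{A2},
\[
 \expec\{\|\bq(i)\|\}\le\sum_{m=1}^N
 \expec\Big\{\sqrt{\tr\hat{\bR}_{tt,m}(i)}\Big\}\le C.
\]
Let $\bb=\br_{sy}-\bR_{ss}\bgamma^*$. The penalty in \eqref{eq:pop} is $\eta C$-Lipschitz. Comparing $\bgamma^*$ with $\bgamma^*+t\bb$ for $t\downarrow0$ gives $0\le-t\|\bb\|^2+t\eta C\|\bb\|+O(t^2)$, so $\|\bb\|\le\eta C$.

By \eqref{eq:update}, \textsf{A1}, \textsf{A3} and induction, each $\bv(i)$ is integrable and
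\begin{align*}
 \expec\{\bv(i+1)\}={}&(\bI-\mu\bR_{ss})\,\expec\{\bv(i)\}\\
 &+\mu\bb-\mu\eta\,\expec\{\bq(i)\}.
\end{align*}
Therefore $\|\expec\{\bv(i+1)\}\|\le\rho\|\expec\{\bv(i)\}\|+2\mu\eta C$, and iteration gives \eqref{eq:stab}.
\end{proof}

\end{document}
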